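# A Short Stability Proof for Coordinated Frequency Control through MTDC Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreasson, Wiget, Dimarogonas, Johansson and Andersson proved that a distributed controller stabilizes a linear model of AC areas joined by a resistive multi-terminal HVDC (MTDC) grid. They assume that the Laplacian of the converter controller is proportional to that of the DC grid, and that a damping gain exceeds a threshold. We reprove their theorem by bounding one scalar, attached to an eigenvector, from the AC side and from the DC side. The proof completes a single square and uses no Lyapunov function, Schur complement or invariance principle. It needs only a non-strict inequality between the two Laplacians, which the original assumptions imply. A two-terminal example shows that the threshold cannot be lowered if stability is to hold for all positive values of the other parameters.

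## 1. Introduction

An MTDC grid allows asynchronous AC areas to lend each other frequency reserves. To do so, each converter must react to both its AC frequency and its DC voltage. This couples all the areas through the DC lines, and stability has to be established for the interconnection as a whole.

Andreasson et al. (2014) treat proportional controllers with a weighted energy function, and Andreasson et al. (2015a) add secondary control of the generators. Andreasson et al. (2015b) also give each converter an emulated phase angle. The stability of the resulting closed loop is their Theorem 1, and is the subject of this paper. Their proof differentiates a Lyapunov function with four blocks, changes the voltage coordinates, checks two block matrices by Schur complements, and applies LaSalle's principle. Andreasson et al. (2017) obtain the same theorem, under the same assumptions, from an extension to areas with several machines. We know of no other proof.

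Here we show directly that no eigenvalue lies in the closed right half-plane. Given a mode with such an eigenvalue, we pair its weighted frequency with the power that the converters inject. The AC equations make the real part of this number nonpositive, and the converter and DC equations make it nonnegative. The two bounds are compatible only if the mode is zero.

The ingredients have a history. Balancing complex power at a complex frequency is classical network theory (Brune, 1931; Tellegen, 1952). Mehl et al. (2018) use a matrix form of this argument for dissipative Hamiltonian systems, and Saba and Groß (2025) use real-part estimates for AC/DC systems with grid-forming converters. Letting the losses of one subsystem cover another's lack of passivity is also standard (Sepulchre et al., 1997). The frequency weights are those of Andreasson et al. (2014), and the dissipation we exploit is the one behind the Lyapunov function of Andreasson et al. (2015b). Our contributions are the short argument, the weaker hypothesis it needs, and the sharpness example.

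Section 2 recalls the model. Section 3 describes the controller and proves the theorem. Section 4 contains the example, on which the proof does not depend. Section 5 compares the proof with the original one.

## 2. Model and problem setup

### 2.1 Notation

We write $x^*$ for the conjugate transpose of $x$, and $1_n$ for the vector of $n$ ones. For real symmetric matrices, $Q\le Q'$ means that $Q'-Q$ is positive semidefinite. For $Q\ge0$ and a complex vector $x$, we set
$$\|x\|_Q^2=x^*Qx\ge 0 .$$
All graphs are undirected, with vertices $1,\dots,n$ and positive edge weights. Their Laplacians are symmetric and satisfy $\mathcal L\ge0$ and $\mathcal L1_n=0$.

A matrix $A$ is *Hurwitz* if all its eigenvalues have negative real part. In that case the origin of $\dot x=Ax$ is globally exponentially stable. This is the only fact from stability theory that the proof of Theorem 1 uses.

### 2.2 Model

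There are $n$ AC areas, each with one aggregate machine and one converter. Let $\omega,V\in\mathbb R^n$ be the deviations of the frequencies and DC voltages from their references. Let $p$ be the vector of incremental powers injected into the DC grid. The linearized model of Andreasson et al. (2015b) is
$$
M^{-1}\dot\omega=P^{\rm gen}+P^m-p,\qquad
C\dot V=-\mathcal L_RV+\frac{p}{V^{\rm nom}}. \tag{1}
$$
The inertia matrix $M^{-1}$ and the capacitance matrix $C$ are positive diagonal, and $V^{\rm nom}>0$ is the nominal voltage. The Laplacian $\mathcal L_R$ has the line conductances $1/R_{ij}$ as weights. The vectors $P^{\rm gen}$ and $P^m$ are the controlled and uncontrolled power deviations.

**Objective 1.** For each constant $P^m$, the closed loop has exactly one equilibrium, which is globally asymptotically stable.

## 3. Coordinated secondary frequency control

### 3.1 Controller structure

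Let $K^\omega,K^V,K^{d},K^{I}$ be positive diagonal gain matrices. The last two are called $K^{\rm droop}$ and $K^{\rm droop,I}$ by Andreasson et al. (2015b). With $D=(K^V)^{-1}K^\omega$, their generation and converter controllers are, in deviation variables,
$$
P^{\rm gen}=-K^d\omega-D^{-1}K^I\eta,\qquad \dot\eta=K^I\omega-\mathcal L_\eta\eta, \tag{2}
$$
$$
p=K^V(D\omega-V)+\mathcal L_\phi\phi,\qquad \dot\phi=D\omega-\gamma\phi. \tag{3}
$$
Here $\gamma>0$, and $\mathcal L_\eta$ and $\mathcal L_\phi$ are Laplacians of communication graphs.

### 3.2 Stability analysis

The mean of $\phi$ does not affect $p$, and the original theorem is stated with this coordinate removed. Let $[\,1_n/\sqrt n\;\;S\,]$ be an orthogonal matrix, and put $\psi=S^T\phi$. Since $SS^T=I-1_n1_n^T/n$, we have $\mathcal L_\phi SS^T=\mathcal L_\phi$. The closed loop is therefore
$$M^{-1}\dot\omega=-K^d\omega-D^{-1}K^I\eta-p+P^m, \tag{4a}$$
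$$V^{\rm nom}C\dot V=-V^{\rm nom}\mathcal L_RV+p, \tag{4b}$$
$$\dot\eta=K^I\omega-\mathcal L_\eta\eta, \tag{4c}$$
$$\dot\psi=S^TD\omega-\gamma\psi, \tag{4d}$$
where $p=K^V(D\omega-V)+\mathcal L_\phi S\psi$.

Let $A$ be the system matrix of (4) for the state $x=(\omega,V,\eta,\psi)$. It is the matrix $A$ of Andreasson et al. (2015b), who write $\phi''$ for $\psi$. Their hypotheses are the following.

**Assumption 1.** $\mathcal L_\phi=k_\phi\mathcal L_R$ for a scalar $k_\phi$.

**Assumption 2.** $\gamma>k_\phi/(4V^{\rm nom})$.

Because $\mathcal L_R\ge0$, these two assumptions imply
$$
\frac{1}{4\gamma}\,\mathcal L_\phi\le V^{\rm nom}\mathcal L_R. \tag{5}
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, or only that (5) holds. Then $A$ is Hurwitz, so the origin of $\dot x=Ax$ is globally asymptotically stable.*

**Proof.** Let $x=(\omega,V,\eta,\psi)$ be a complex vector with $Ax=sx$ and $\operatorname{Re}s\ge0$. Thus (4) holds with $P^m=0$ and with $d/dt$ replaced by $s$. We show that $x=0$.

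Put $u=D\omega$ and $\theta=u/(s+\gamma)$. Then (4d) gives $\psi=S^T\theta$, so
$$
p=K^V(u-V)+\mathcal L_\phi\theta. \tag{6}
$$

*AC side.* Multiply (4a) by $u^*=\omega^*D$, and substitute $K^I\omega=(sI+\mathcal L_\eta)\eta$ from (4c):
$$
-u^*p=s\|\omega\|^2_{DM^{-1}}+\|\omega\|^2_{DK^d}+\bar s\,\eta^*\eta+\|\eta\|^2_{\mathcal L_\eta}.
$$
Since $\operatorname{Re}s\ge0$,
$$
\operatorname{Re}u^*p\le-\|\omega\|^2_{DK^d}. \tag{7}
$$

*DC side.* Write $u^*p=(u-V)^*p+V^*p$. Use (6) and $u=(s+\gamma)\theta$ in the first term, and (4b) in the second:
$$
u^*p=\|u-V\|^2_{K^V}+(\bar s+\gamma)\|\theta\|^2_{\mathcal L_\phi}-V^*\mathcal L_\phi\theta
+V^{\rm nom}\big(\|V\|^2_{\mathcal L_R}+s\|V\|_C^2\big).
$$
Take real parts, drop the multiples of $\operatorname{Re}s$, and apply (5) to complete the square:
$$
\operatorname{Re}u^*p\ \ge\ \|u-V\|^2_{K^V}+\gamma\Big\|\theta-\frac{V}{2\gamma}\Big\|^2_{\mathcal L_\phi}. \tag{8}
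$$

As $DK^d$ and $K^V$ are positive definite, (7) and (8) force $\omega=0$ and $V=u$. Hence $u$, $V$, $\theta$, $\psi$ and $p$ all vanish, and (4a) gives $\eta=0$. ∎

**Corollary 2.** *If (5) holds, then (4) meets Objective 1, and the convergence is exponential.*

**Proof.** For constant $P^m$, system (4) has the form $\dot x=Ax+b$. By Theorem 1, $A$ is invertible, so $x_0=-A^{-1}b$ is the only equilibrium. The difference $x-x_0$ solves the homogeneous system and decays exponentially. ∎

**Remark 1.** Condition (5) can be met one line at a time. It holds if every edge of the graph of $\mathcal L_\phi$ is a DC line and has weight $c^\phi_{ij}\le4\gamma V^{\rm nom}/R_{ij}$. Indeed, the difference of the two sides of (5) is then a Laplacian with nonnegative weights. The proof does not require any of the three graphs to be connected.

**Remark 2.** Andreasson et al. (2015b) go on to study the optimality of the equilibrium in a high-gain limit. That is a separate statement from their stability theorem, and we do not treat it here.

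## 4. A two-terminal example

The factor 4 in (5) comes from the square in (8). The following example shows that it cannot be improved.

**Proposition 3.** *Let $\gamma,V^{\rm nom}>0$ and $k_\phi>4\gamma V^{\rm nom}$. There is a connected two-terminal system, with all parameters positive and $\mathcal L_\phi=k_\phi\mathcal L_R$, for which $A$ has an eigenvalue with positive real part.*

**Proof.** Put $\kappa=k_\phi/V^{\rm nom}$, and choose $\mu>0$ with $\kappa>4\gamma+2\mu\gamma^2$. For $\varepsilon>0$, take
$$
V^{\rm nom}\mathcal L_R=\mathcal L_\eta=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
M^{-1}=\operatorname{diag}(\mu,1/\varepsilon),\qquad
V^{\rm nom}C=\operatorname{diag}(\varepsilon,\mu),
$$
$$
K^\omega=K^V=\operatorname{diag}(1/\varepsilon,\varepsilon),\qquad K^d=K^I=\varepsilon I .
$$
Let $S=(1,-1)^T/\sqrt2$ and $\delta=\sqrt2\,\psi$. Then $s$ is an eigenvalue of $A$ exactly when the following nine scalar equations have a nonzero solution $(\omega,V,\eta,\delta,p)$:
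$$
\begin{aligned}
(\mu s+\varepsilon)\omega_1+\varepsilon\eta_1&=-p_1, &
(s+\varepsilon^2)\omega_2+\varepsilon^2\eta_2&=-\varepsilon p_2,\\
(\varepsilon s+1)V_1-V_2&=p_1, &
(\mu s+1)V_2-V_1&=p_2,\\
\omega_1-V_1&=\varepsilon(p_1-\kappa\delta), &
\varepsilon(\omega_2-V_2)&=p_2+\kappa\delta,\\
(sI+\mathcal L_\eta)\eta&=\varepsilon\omega, &
(s+\gamma)\delta&=\omega_1-\omega_2 .
\end{aligned}
$$
Their determinant $\Delta(s,\varepsilon)$ is a polynomial in $s$ and $\varepsilon$.

Set $\varepsilon=0$ and let $\operatorname{Re}s>0$. Eight of the equations are then equivalent to
$$
\eta=0,\quad \omega_2=0,\quad V_1=\omega_1=(s+\gamma)\delta,
$$
$$
p_1=-\mu s\,\omega_1,\quad V_2=(\mu s+1)\omega_1,\quad p_2=-\kappa\delta .
$$
The remaining one, $(\mu s+1)V_2-V_1=p_2$, becomes $q(s)\delta=0$, where
$$
q(s)=\mu^2s^3+\mu(2+\mu\gamma)s^2+2\mu\gamma s+\kappa .
$$
By Routh's criterion, a cubic $a_3s^3+a_2s^2+a_1s+a_0$ with positive coefficients has two roots in the open right half-plane if $a_2a_1<a_3a_0$. For $q$,
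$$a_2a_1-a_3a_0=\mu^2(4\gamma+2\mu\gamma^2-\kappa)<0 .$$
In that half-plane, $\Delta(\cdot,0)$ vanishes exactly where $q$ does, so it has an isolated zero there. By Rouché's theorem, $\Delta(\cdot,\varepsilon)$ also has a zero there for all sufficiently small $\varepsilon>0$. ∎

## 5. Discussion and Conclusions

We have derived the stability theorem of Andreasson et al. (2015b) from the two bounds (7) and (8). Three observations remove the main steps of the original proof.

1. **The injected power is kept as a variable.** Each side can then be estimated separately, and the term $K^V(u-V)$ gives a square at once. This replaces the expansion of the Lyapunov derivative and the first Schur complement.

2. **On a mode, the emulated angle is a scalar multiple of $u$.** It vanishes with the frequency, so the quadratic form in voltages and angles need only be nonnegative. The original proof shows that this form is definite on a reduced space, which takes a change of voltage coordinates, connectivity and a second Schur complement.

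3. **Stored energy appears only with the factor $\operatorname{Re}s$.** It can be discarded without being shown positive definite. Eigenvalues on the imaginary axis, including zero, are excluded together with the others, so no invariant set has to be identified.

Finally, fix positive $\gamma$, $k_\phi$ and $V^{\rm nom}$, and impose Assumption 1. Theorem 1 and Proposition 3 together show that (4) is asymptotically stable for every network and all positive values of the remaining parameters if and only if $\gamma\ge k_\phi/(4V^{\rm nom})$.
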